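# A WORST-CASE OPTIMAL REWARD FOR WRITING MANY RULES AND KEEPING FEW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that discovers heuristics with a language model samples $n$ rules, verifies them and keeps at most $K$. Only the kept rules count, yet rewards such as the Shapley credit of RuleForge pay a sample for every missed goal it helps. We show that training on any reward that is a sum over goals can stop at a writer that delivers at most $2K/n$ of what the best writer in its class delivers. We then give the **ladder credit**, which holds one candidate set of each size up to $K$ and pays a rule for raising them. For every monotone submodular gain and every convex class of writers, each stationary point of training on this credit admits, in expectation, at least
$$\rho_{n,K}=1-\mathbb E\,(1-1/K)^{\min\{K,\ \mathrm{Bin}(n,K/n)\}}$$
of what the best writer gains under perfect admission. This ratio exceeds 0.58 and tends to $1-1/e$ as $K$ grows. When writers may depend on their prompts, no reward chosen without knowledge of the class guarantees more. If the kept rules must be independent in a matroid, the optimal ratio tends to $1-e^{1/e-1}\approx0.4685$ as $n$ grows. The same credits give polynomial-time algorithms for monotone two-stage submodular maximization under both constraints, and we prove matching NP-hardness.

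## 1 INTRODUCTION

Most of what a language model writes during a search is thrown away. RuleForge (Anonymous, 2026) is a recent example. A *writer* model proposes scheduling rules, a simulator reports which goals each rule meets, and an admission step adds at most eight rules per generation to a library. One inference-scheduling run screens about 9,800 candidates and keeps 24.

Reinforcement learning can shape these proposals. RuleForge splits the gain of a group of samples by Shapley values, goal by goal. Its analysis shows that this reward ascends a weighted sum of $J_1,J_2,\dots$, where $J_m$ is the expected gain of $m$ samples that are all kept. It relates this objective to admission when a whole group fits within the admission limit. It does not compare the trained writer with the writer that would serve admission best.

Which reward makes the admitted rules good? Two obstacles stand in the way. The first is that a sum over goals cannot see whether successes come together in one rule. A writer that occasionally fixes many goals at once can earn the same credit as a writer that always fixes a few, although only the first makes good use of $K$ slots. The second is that the value of the best $K$ rules in a pool is not a submodular function of the pool. Guarantees for gradient methods on submodular objectives therefore do not apply to it.

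The **ladder credit** overcomes both. It maintains a set of at most $k$ sampled rules for each $k\le K$. We call these sets *rungs*. The gap between neighboring rungs acts as the price of a slot, and a new rule earns a weighted sum of the amounts by which it lifts the rungs. With the right weights, the shortfall of the top rung from $\rho_{n,K}$ times any competing set is at most the writer's regret on this reward. The inequality holds for every sequence of rules, so it covers stationary writers, online learners and deterministic search alike. Our results fall into three parts.

- A separation. For monotone submodular gains, the ladder credit guarantees $\rho_{n,K}>0.58$ at every stationary point of every convex class. Credits that are sums over goals guarantee at most $2K/n$ (Theorems 1 to 3).
- Optimality. For prompted writers, $\rho_{n,K}$ is the best guarantee of any credit that does not depend on the class, for every $K\le n$. A second credit is asymptotically optimal under matroid constraints (Theorems 4 and 5).
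- The approximability of two-stage submodular maximization, in which a library serves many instances through short lists. The earlier ratios known to us are about $1/2$ for small $K$ (Balkanski et al., 2016) and $0.432$ for matroids (Stan et al., 2017). We obtain the ratios of Table 1 and show that exceeding them is NP-hard (Theorem 6).

Table 1: The ratio $\rho_K=\lim_{n\to\infty}\rho_{n,K}$ and its matroid counterpart $\alpha=1-e^{1/e-1}$. The smallest $\rho_K$ occurs at $K=3$.

| $K=1$ | 2 | 3 | 4 | 5 | 6 | 7 | $K\to\infty$ | Matroids |
|---|---|---|---|---|---|---|---|---|
| 0.6321 | 0.5808 | 0.5802 | 0.5826 | 0.5853 | 0.5878 | 0.5899 | $1-1/e$ | 0.4685 |

## 2 PROBLEM STATEMENT

Rules form a finite set $\mathcal R$. A *gain* is a monotone submodular function $\gamma$ on sets of rules with $\gamma(\emptyset)=0$. We write $S+r$ for $S\cup\{r\}$ and $\gamma(r\mid S)$ for $\gamma(S+r)-\gamma(S)$. RuleForge's gain in library value is one example. A *coverage gain* is the fraction of a set of goals that some rule of $S$ meets. It is the case of binary verdicts.

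We study one generation, which draws $n$ rules and admits at most $K\le n$. A *writer* $\pi=(\pi_1,\dots,\pi_n)$ gives a distribution over rules for each of $n$ prompts. It is *unprompted* if these distributions coincide. On a uniformly random prompt it draws from $\bar\pi=\frac1n\sum_i\pi_i$. Its value under perfect admission is
$$V(\pi)=\mathbb E\max\big\{\gamma(O): O\subseteq\{o_1,\dots,o_n\},\ |O|\le K\big\},\qquad o_i\sim\pi_i\text{ independently}.\tag{1}$$

**The benchmark.** A *class* $\Pi$ holds the writers that training can reach, such as a Kullback–Leibler ball around a base model. Let $\mathrm{OPT}(\Pi)$ be the supremum of the expectation in Equation 1 over all joint laws of $(o_1,\dots,o_n)$ whose average marginal lies in the convex hull of $\{\bar\pi:\pi\in\Pi\}$. This is at least $\sup_\Pi V$. It also covers correlated samples, and a trainer that knows $\gamma$ and picks a new writer before each random prompt. Our guarantees hold against $\mathrm{OPT}(\Pi)$. Our impossibility results hold against the smaller $\sup_\Pi V$.

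**Credits and stationary writers.** A *credit* is a reward for each sample that may depend on the other samples. Its expected policy-gradient update at $\pi$ has the form $\sum_{i,r}\bar c_\pi(i,r)\nabla\pi_i(r)$. Here $\bar c_\pi(i,r)$ is the expected reward for answering prompt $i$ with $r$, weighted by how often that prompt is used. A writer $\pi\in\Pi$ is *stationary* if
$$\sum_{i,r}\bar c_\pi(i,r)\big(\pi'_i(r)-\pi_i(r)\big)\le0\qquad\text{for all }\pi'\in\Pi.\tag{2}$$
In a closed convex class, these are the fixed points of the projected update on the writer's probabilities.

A credit is *per-goal* if it is a sum over goals of terms that each read the group's verdicts on one goal only. For a coverage gain, the per-sample, leave-one-out and Shapley credits are per-goal, as is every other semivalue of $\gamma$. Subtracting the group mean preserves this property.

## 3 THE LADDER CREDIT

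A generation has three steps (Algorithm 1). Throughout, $p=K/n$, $\beta=1-1/K$ and $0^0=1$. Ties are broken in a fixed way.

**Algorithm 1** One generation with the ladder credit.

1. Set $S_{0,k}=\emptyset$ for $k=0,\dots,K$.
2. For $m=1,\dots,n$, draw $r_m$ from the writer on an independent uniform prompt. Update the rungs (Step 1) and pay the writer $c_m(r_m)$ (Step 2).
3. Admit $S_{n,K}$ (Step 3).

**Step 1, raising the rungs.** The new rung $S_{m,k}$ is the set of largest gain among $S_{m-1,k}$ and the sets $S_{m-1,j}+r_m$ with $0\le j<k$. It has at most $k$ rules. Write $W_{m,k}=\gamma(S_{m,k})$. A rule $r$ offered at position $m$ lifts rung $k\ge1$ by
$$\Delta_{m,k}(r)=\Big[\max_{0\le j<k}\gamma(S_{m-1,j}+r)-W_{m-1,k}\Big]_+.\tag{3}$$
This takes $K$ values of $\gamma$. In RuleForge they follow from cached verdicts.

**Step 2, paying the writer.** The ladder credit is
$$c_m(r)=\sum_{k=1}^K\lambda_{m,k}\,\Delta_{m,k}(r),\qquad \lambda_{m,k}=\beta^{K-k}\,\Pr\big[\mathrm{Bin}(n-m,p)=K-k\big].\tag{4}$$
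The weights favor low rungs early in the pool and the top rung at its end.

Take $n=4$ and $K=2$, and let the gain count goals. Suppose the first rule fixes three goals and the second fixes two others. The rungs stand at 3 and 5, and their weights at the third position are $1/4$ and $1/2$. A third rule that fixes a single new goal earns nothing, because it would not justify a slot. A rule that fixes four new goals earns $5/4$. A rule that meets exactly the five goals already fixed earns $1/2$, because it frees a slot.

**Step 3, admission.** The top rung joins the library. One may also run greedy admission and keep the better of the two sets, which preserves every guarantee below.

**Why these weights.** They make one inequality per rung and position add up to a statement about the admitted set.

**Theorem 1.** *For every gain, every sequence $r_1,\dots,r_n$ and every set $O$ of at most $K$ rules,*
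$$\gamma(S_{n,K})\ \ge\ \rho_{n,K}\,\gamma(O)-\sum_{m=1}^n\Big[\frac1n\sum_{o\in O}c_m(o)-c_m(r_m)\Big].\tag{5}$$
*Moreover $0\le c_m(r)\le\gamma(\{r\})$ for every rule, and $\sum_m c_m(r_m)\le\gamma(S_{n,K})$. The constant satisfies $0.58<\rho_K\le\rho_{n,K}\le1-\beta^K$, and $\rho_K\to1-1/e$.*

For small $K$ one can instead use *exact rungs*, the best sets of at most $k$ rules among those drawn so far. Then $\Delta_{m,k}(r)$ is the rise of that optimum when $r$ is added. The credit now has an explicit objective. Let $J_{m,k}(\pi)$ be the expected gain of the best set of at most $k$ among $m$ independent draws from $\bar\pi$.

**Proposition 1.** *Theorem 1 also holds with exact rungs. In that case the expected update is the gradient of*
$$\Psi(\pi)=\sum_{m=1}^n\sum_{k=1}^K\frac{\lambda_{m,k}}{m}\,J_{m,k}(\pi),$$
*so every local maximum of $\Psi$ on a convex class is stationary.*

## 4 GUARANTEES

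**Observation 1. A per-goal credit can lose a factor proportional to the oversampling.** This happens with two writers and at every group size.

**Theorem 2.** *For all $K\le n$ there are a coverage gain and a class $\Pi$, the mixtures of two unprompted writers, such that every per-goal credit has a stationary writer $\pi$ with*
$$V(\pi)\le\frac{2K}{n}\,\sup_\Pi V.$$
*There is also such a class in which this writer is the only stationary one for every semivalue credit, centered or not, on groups of any size at least two.*

The loss is therefore neither noise nor a poor local optimum. In the second class, maximizing the Shapley objective exactly selects the wrong writer.

**Observation 2. With the ladder credit, low regret on an ordinary reward yields a good admitted set.** Let a trainer choose $r_1,\dots,r_n$ in any randomized and adaptive way. Write $c_m(\bar\pi)=\sum_r\bar\pi(r)c_m(r)$ and
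$$\mathrm{Reg}=\sup_{\pi\in\Pi}\ \mathbb E\sum_{m=1}^n\big[c_m(\bar\pi)-c_m(r_m)\big].$$

**Theorem 3.** *For every gain, class and trainer,*
$$\mathbb E\,\gamma(S_{n,K})\ \ge\ \rho_{n,K}\,\mathrm{OPT}(\Pi)-\mathrm{Reg}.\tag{6}$$

*(a) Algorithm 1 with a stationary writer admits expected gain at least $\rho_{n,K}\,\mathrm{OPT}(\Pi)$. Every nonempty compact convex class contains a stationary writer.*

*(b) Suppose $\Pi$ is finite, some $\pi^0\in\Pi$ satisfies $\bar\pi\le D\bar\pi^0$ for all $\pi\in\Pi$, and no single rule gains more than $\kappa$. For $0<\delta<1/2$, exponential weights over $\Pi$, trained on the $n$ draws of the generation alone, achieves*
$$\mathbb E\,\gamma(S_{n,K})\ \ge\ (1-2\delta)\,\rho_{n,K}\,\mathrm{OPT}(\Pi)-\frac{\kappa D\ln|\Pi|}{\delta}.$$

Part (b) charges every training sample to the budget, and its additive term does not grow with $n$.

**Observation 3. No credit has a better worst case.** In parts (a) and (b) below, the credit may use any group size and may know $\gamma$ completely. We require only that it not depend on $\Pi$. A reward that knew both could simply point to the best writer.

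**Theorem 4.** *Fix $K\le n$ and $\varepsilon>0$.*

*(a) There is a coverage gain for which every credit has a convex class $\Pi$ and a stationary unprompted writer $\pi\in\Pi$ with $V(\pi)\le(\rho_{n,K}+\varepsilon)\sup_\Pi V$.*

*(b) If all writers in $\Pi$ must be unprompted, the same holds with the ratio $(1-\beta^K)/(1-\beta^n)+\varepsilon$.*

*(c) Let $n=K$. For every integer $A\ge9$ there is a class of $A+1$ unprompted writers, with $D=A$, that has the following property. For every trainer that sees $\gamma$ only on subsets of its $n$ draws, some gain with $\kappa\le1/K$ has $\sup_\Pi V\ge1-2/\sqrt A$, while the trainer's draws have expected gain at most $1-1/e+1/\sqrt A$.*

The writer in part (a) ignores its prompt, and $V$ assumes perfect admission. Changing the prompt schedule or the admission step thus cannot help, and $\rho_{n,K}$ is the exact optimal guarantee. Part (c) shows that the limit $1-1/e$ in Theorem 3(b) cannot be raised by any other way of training.

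**Observation 4. Quotas change the constant.** Suppose the admitted set must be independent in a matroid, for example at most one rule from each family. Define $V$ and $\mathrm{OPT}$ with that constraint in place of $|O|\le K$.

Let $\Gamma(u,S)$ be the expected gain of $S$ when each of its rules is retained independently with probability $u$. Set
$$u_m=(1-1/n)^{n-m},\qquad w_m=\prod_{j=m}^n(1+u_j/n)^{-1},\qquad\alpha_n=1-w_1.$$
We keep one independent set, starting from $S_0=\emptyset$. A rule $r$ offered at position $m$ may be rejected, added, or exchanged for one rule of $S_{m-1}$, provided the result is independent. Let $\Delta_m(r)\ge0$ be the largest rise in $\Gamma(u_m,\cdot)$ among these moves. The set $S_m$ results from the best move for $r_m$. The *swap credit* is $c_m(r)=w_m\Delta_m(r)$.

**Theorem 5.** *For every gain and matroid, Equation 5 holds for the swap credit and every independent set $O$, with $S_n$ and $\alpha_n$ in place of $S_{n,K}$ and $\rho_{n,K}$. Theorem 3 holds with the same replacements, and $\alpha_n\ge\alpha-1/(2n)$. For prompted writers, no credit that is independent of the class guarantees more than $\alpha+o(1)$ as $n\to\infty$, even for coverage gains and partition matroids.*

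**Observation 5. The credits solve the offline library problem as well as possible.** Let each instance $x$ in a finite set $X$ have its own gain $\gamma_x$. A library $P$ holds at most $n$ rules, and each instance runs a feasible short list from it. *Two-stage submodular maximization* (Balkanski et al., 2016) asks to maximize
$$H(P)=\frac1{|X|}\sum_{x\in X}\max\{\gamma_x(T):T\subseteq P,\ T\text{ feasible}\}.$$
Our algorithm keeps one ladder, or one independent set, for each instance. It repeatedly adds the rule of largest total credit.

**Theorem 6.** *(a) If feasible means $|T|\le K$ with $K\le n$, a deterministic polynomial-time algorithm achieves ratio $\rho_{n,K}\ge\rho_K$ with $nK|\mathcal R||X|$ value queries. For every fixed $K$ and $\varepsilon>0$, ratio $\rho_K+\varepsilon$ is NP-hard.*

*(b) If feasible means independent in a matroid, then for every fixed $\varepsilon>0$ a randomized polynomial-time algorithm achieves ratio $\alpha-\varepsilon$ with high probability. Ratio $\alpha+\varepsilon$ is NP-hard, even for one partition matroid shared by all instances.*

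*Both hardness results hold for explicitly given coverage gains.*

The threshold equals $1-1/e$ at $K=1$ and returns to it as $K\to\infty$, but it is strictly smaller for every fixed $K\ge2$.

## 5 RELATED WORK

**Rewards for sets of samples.** The writer, library and admission step come from RuleForge (Anonymous, 2026), whose Proposition 1 identifies the objective of each semivalue credit. Our Proposition 1 applies that calculation to the best $k$ rules of a group. The per-axis credit of Onoda et al. (2026) also sums over objectives. Best-of-$k$ training (Walder & Karkhanis, 2025) and risk-seeking gradients (Petersen et al., 2021) reward selection under one scalar score, without overlap among the selected outputs. To our knowledge, no earlier reward has a tight guarantee for keeping $K$ of $n$ samples under a submodular gain.

**Stationary points and regret.** Stationary points of monotone continuous submodular objectives have ratio $1/2$ (Hassani et al., 2017). Auxiliary potentials reach $1-1/e$ (Filmus & Ward, 2014; Zhang et al., 2022), and Gairing (2009) designs payoffs to the same effect in covering games. At $n=K$ the ladder credit reduces to geometrically weighted marginal gains, in the spirit of those potentials. Our contribution is the case $K<n$. Passing from one inequality to both equilibria and no-regret play follows Roughgarden (2015). Streeter & Golovin (2008) reduce online submodular maximization to regret minimization.

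**Submodular selection.** Keeping one set of each size is the idea of Pareto optimization for subset selection (Friedrich & Neumann, 2015; Qian et al., 2015). Our constants are correlation gaps in the sense of Agrawal et al. (2012), and the credits certify them from samples alone. The swap credit combines the exchanges of Stan et al. (2017) with a thinned potential that changes over time. Related potentials appear in Poisson-process algorithms for matroids (see Kulik et al., 2026). The hardness proof adapts the reductions of Feige (1998), Dudycz et al. (2020) and Barman et al. (2021).

## 6 LIMITATIONS AND CONCLUSION

We ran no experiments. Theorem 2 is a worst case on a restricted class and does not contradict RuleForge's empirical gains. A neural writer whose parameter gradient vanishes need not satisfy Equation 2, and then only Equation 6 applies. Theorem 3(b) is informative only when $\mathrm{OPT}(\Pi)$ is much larger than $\kappa D\ln|\Pi|$. Our guarantees concern one generation with our admission step, and they do not model errors of a learned selector. For classes of unprompted writers compared only with each other, we leave the exact constant for $K<n$ open.

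When few samples are kept, a reward has to account for the slot a rule would occupy. The ladder credit does so with $K$ gain computations per rule. For prompted writers, its worst-case guarantee is the best that any class-independent reward can offer.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

## GUIDE TO THE APPENDIX

Appendix A proves the results of Section 3. Appendix B treats training and its limits, Appendix C treats matroids, and Appendix D treats the two-stage problem. We repeatedly use the following consequence of monotonicity and submodularity,
$$\gamma(O)\le\gamma(S)+\sum_{o\in O}\gamma(o\mid S).\tag{7}$$

## A PROOFS FOR SECTION 3

**The weights.** Let $B_s\sim\mathrm{Bin}(s,p)$ and $\phi(s)=1-\mathbb E\beta^{\min(K,B_s)}$, so that $\phi(0)=0$ and $\phi(n)=\rho_{n,K}$. One more trial changes the exponent only if it succeeds while $B_s<K$. Since $p(1-\beta)=1/n$,
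$$\phi(s+1)-\phi(s)=\frac1n\,\mathbb E\big[\beta^{B_s}\mathbf 1(B_s<K)\big].\tag{8}$$
These increments are nonnegative and nonincreasing, so $\phi$ is nondecreasing and concave. At $s=n-m$ the expectation equals $\sum_k\lambda_{m,k}$. Hence
$$\sum_{k=1}^K\lambda_{m,k}\le1,\qquad \frac1n\sum_{m=1}^n\sum_{k=1}^K\lambda_{m,k}=\rho_{n,K}.\tag{9}$$
Define $\lambda_{0,k}$ by the same formula and put $\lambda_{m,K+1}=0$. Conditioning on one trial gives
$$\lambda_{m-1,k}=(1-p)\lambda_{m,k}+p\beta\,\lambda_{m,k+1}.\tag{10}$$

**Proof of Theorem 1.** By induction on $m$, the values $W_{m,k}$ are nondecreasing in $k$, and $W_{m,0}=0$. Fix $m$ and abbreviate $W_k=W_{m-1,k}$. Equation 3 gives, for every rule $o$ and every $k\ge1$,
$$\gamma(o\mid S_{m-1,k-1})\le W_k-W_{k-1}+\Delta_{m,k}(o).\tag{11}$$
Insert this in Equation 7. Since $|O|\le K$ and $W_k\ge W_{k-1}$,
$$\gamma(O)\le W_{k-1}+K(W_k-W_{k-1})+\sum_{o\in O}\Delta_{m,k}(o).$$
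Dividing by $n$ and using $(K-1)/n=p\beta$, we obtain
$$pW_k-p\beta W_{k-1}\ \ge\ \frac1n\gamma(O)-\frac1n\sum_{o\in O}\Delta_{m,k}(o).\tag{12}$$

Let $\Phi_m=\sum_{k=1}^K\lambda_{m,k}W_{m,k}$. Then $\Phi_0=0$ and $\Phi_n=\gamma(S_{n,K})$. Equation 10 and $W_0=0$ give
$$\Phi_{m-1}=\sum_k\lambda_{m,k}\big[(1-p)W_k+p\beta W_{k-1}\big].$$
Since $W_{m,k}=W_k+\Delta_{m,k}(r_m)$, it follows that
$$\Phi_m-\Phi_{m-1}=c_m(r_m)+\sum_k\lambda_{m,k}\big(pW_k-p\beta W_{k-1}\big).\tag{13}$$
Apply Equation 12 to each term, sum over $m$ and use Equation 9. The result is Equation 5.

The sum in Equation 13 is nonnegative, so $\sum_mc_m(r_m)\le\Phi_n$. For $j<k$ we have $\gamma(S_{m-1,j}+r)\le W_k+\gamma(\{r\})$. Thus $0\le\Delta_{m,k}(r)\le\gamma(\{r\})$, and Equation 9 gives the same bounds for $c_m(r)$.

It remains to bound the constant. Clearly $\rho_{n,K}\le1-\beta^K$. Let $N$ be Poisson with mean $K$, so that $\rho_K=1-\mathbb E\beta^{\min(K,N)}$. A convex function $f$ on the nonnegative integers satisfies $f(j)\ge f(0)+j(f(1)-f(0))$. Replacing a Bernoulli summand by an independent Poisson summand of equal mean therefore cannot lower the expectation of a convex function. The map $j\mapsto\beta^{\min(K,j)}$ is convex, so $\rho_{n,K}\ge\rho_K$.

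Since $\mathbb E\beta^N=1/e$,
$$\rho_K=1-\frac1e-\beta^K\,\mathbb E\big[1-\beta^{(N-K)_+}\big].$$
This is strictly below $1-1/e$ for $K\ge2$. We have $\beta^K\le1/e$ and $1-\beta^j\le j/K$. Also $\mathbb E(N-K)_+=K\Pr[N=K]\le K/\sqrt{2\pi K}$ by Stirling's bound. Hence
$$\rho_K\ge1-\frac1e-\frac1{e\sqrt{2\pi K}}.$$
This tends to $1-1/e$ and exceeds $0.5802$ for $K\ge8$. Direct evaluation for $K\le7$ gives Table 1, whose smallest entry is $\rho_3=0.58015\ldots$ ∎

**Proof of Proposition 1.** The proof above uses only that the rung values start at zero, are nondecreasing in $k$, rise by $\Delta_{m,k}(r_m)$, and satisfy Equation 11 and $0\le\Delta_{m,k}(r)\le\gamma(\{r\})$. Exact rungs have these properties.

The best gain of at most $k$ among $m$ draws is symmetric in the draws. The derivative of $J_{m,k}$ in the direction $\pi'-\pi$ is therefore
$$m\sum_r\big(\bar\pi'(r)-\bar\pi(r)\big)\,\mathbb E\big[W_{m-1,k}+\Delta_{m,k}(r)\big].$$
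The term $W_{m-1,k}$ cancels because both distributions have total mass one. Multiplying by $\lambda_{m,k}/m$ and summing gives $\sum_m\mathbb E[c_m(\bar\pi')-c_m(\bar\pi)]$.

The function $c_m$ depends only on earlier draws, and prompts are uniform. With either kind of rung, we thus have
$$\bar c_\pi(i,r)=\frac1n\sum_m\mathbb E\,c_m(r).\tag{14}$$
So the derivative of $\Psi$ equals the left side of Equation 2. ∎

## B PROOFS ABOUT TRAINING

**Proof of Theorem 2.** Arrange $Kn$ goals in $K$ rows and $n$ columns. There is one rule for each row and one for each column, meeting exactly the goals in it. A null rule meets none. The *steady* writer draws a uniform column. The *rare* writer draws a uniform row with probability $tK/n$ and the null rule otherwise, where $t\in\{1,3/4\}$. Let $\Pi$ hold their mixtures.

Any $K$ columns gain at most $K/n$. All rows that the rare writer draws can be admitted, so its value is $1-(1-t/n)^n\ge1-e^{-3/4}>1/2$. The steady writer thus satisfies the claimed bound.

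Take $t=1$. A per-goal credit makes $\bar c_\pi(i,r)$ an affine function of the binary verdicts of $r$. Both writers meet each goal with probability $1/n$. The left side of Equation 2 therefore vanishes throughout $\Pi$, and the steady writer is stationary.

Take $t=3/4$. Consider a semivalue on groups of size $b\ge2$ with weights $q_0,\dots,q_{b-1}\ge0$ on subset sizes, summing to one, and put $q_b=0$. By Proposition 1 of Anonymous (2026), its expected update is the gradient of $\sum_{m\le b}a_mJ_m$. Here $a_m=bq_{m-1}/m$ without centering and $a_m=(b-m)q_{m-1}/m+q_m$ with it. These coefficients are nonnegative and not all zero.

A mixture meets each goal with a common probability $y\le1/n$, with equality only for the steady writer. It has $J_m=1-(1-y)^m$. At every other mixture the derivative toward the steady writer is positive. So the steady writer alone is stationary. ∎

**Proof of Theorem 3.** Take any joint law allowed in the definition of $\mathrm{OPT}(\Pi)$, with average marginal $\nu$. Draw $o_1,\dots,o_n$ from it independently of the trainer, and let $O$ be their best feasible subset. Credits are nonnegative, so conditional on the trainer's run,
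$$\mathbb E\,\frac1n\sum_{o\in O}c_m(o)\le\mathbb E\,\frac1n\sum_{i=1}^nc_m(o_i)=c_m(\nu).$$
Take expectations in Equation 5. Since $\nu$ is a convex combination of distributions $\bar\pi$, the subtracted term is at most $\mathrm{Reg}$. The supremum over joint laws gives Equation 6.

For (a), Equation 14 shows that stationarity is the statement $\mathrm{Reg}\le0$. The table $\bar c_\pi$ is a polynomial in $\pi$. On a nonempty compact convex class, the continuous map $\pi\mapsto\mathrm{Proj}_\Pi(\pi+\bar c_\pi)$ has a fixed point by Brouwer's theorem. Such a point satisfies Equation 2.

For (b) we follow the analysis of Exp4 (Auer et al., 2002). Scale the gain so that $\kappa=1$, and put $\eta=\delta/D$. Let $\omega_1$ be uniform on $\Pi$. Draw $r_m$ from
$$\nu_m=(1-\delta)\sum_\pi\omega_m(\pi)\bar\pi+\delta\bar\pi^0.$$
Set $g_m(\pi)=c_m(r_m)\bar\pi(r_m)/\nu_m(r_m)$ and $\omega_{m+1}(\pi)\propto\omega_m(\pi)e^{\eta g_m(\pi)}$. Given the past, $g_m(\pi)$ has mean $c_m(\bar\pi)$, and $0\le\eta g_m(\pi)\le1$.

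Applying $e^x\le1+x+x^2$ to the normalizing constants gives, for every $\pi'\in\Pi$,
$$\sum_mg_m(\pi')\le\frac{\ln|\Pi|}\eta+\sum_m\sum_\pi\omega_m(\pi)\big[g_m(\pi)+\eta g_m(\pi)^2\big].$$
We have $\sum_\pi\omega_m(\pi)g_m(\pi)\le c_m(r_m)/(1-\delta)$. Together with $g_m(\pi)\le Dg_m(\pi^0)$ and $c_m(r_m)\le1$, this also gives $\sum_\pi\omega_m(\pi)g_m(\pi)^2\le Dg_m(\pi^0)/(1-\delta)$.

Let $Y=\mathbb E\sum_mc_m(r_m)$ and $Y^*=Y+\mathrm{Reg}$. Take expectations, maximize over $\pi'$ and use $\pi^0\in\Pi$. This yields
$$(1-2\delta)Y^*\le Y+D\ln|\Pi|/\delta.$$
Write $a=\mathbb E\gamma(S_{n,K})$. Theorem 1 gives $Y\le a$. By Equation 6,
$$(1-2\delta)\rho_{n,K}\mathrm{OPT}(\Pi)\le(1-2\delta)(a-Y)+(1-2\delta)Y^*\le a+D\ln|\Pi|/\delta.\qquad∎$$

**The color instance.** Fix a number $M$ of *colors*. The goals are the vectors $g\in[K]^M$. For each color $z\in[M]$ and *index* $i\in[K]$, the rule $(z,i)$ meets the goals with $g_z=i$. A null rule meets none. The $K$ rules of one color have gain 1. Any $j$ rules of distinct colors have gain $1-\beta^j$.

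**Proof of Theorem 4.** For (a), use the color instance. For each color $z$ and injection $I:[K]\to[n]$, let $\pi^{z,I}$ answer prompt $I(i)$ with $(z,i)$ and all other prompts with the null rule. Each of these writers has value 1.

Their average $\pi$ is unprompted. It draws a uniform colored rule with probability $p$ and the null rule otherwise. Two of its $n$ draws share a color with probability at most $n^2/M$. When none do, the best admitted gain is $1-\beta^{\min(K,B)}$, where $B\sim\mathrm{Bin}(n,p)$ counts the colored draws. Thus $V(\pi)\le\rho_{n,K}+n^2/M$.

Fix any credit. The left side of Equation 2 is affine in $\pi'$ and averages to zero over the writers $\pi^{z,I}$. It is therefore nonpositive for one of them. Let $\Pi$ be the segment from $\pi$ to that writer. Then $\pi$ is stationary, and $M\ge n^2/\varepsilon$ proves (a).

For (b), repeat the argument with the unprompted writers that draw uniformly within one color. Each has value $1-\beta^n$. Their average has value at most $1-\beta^K+n^2/M$, and a large $M$ proves (b).

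For (c) we hide a good family as in Nemhauser & Wolsey (1978). Put $\delta=1/\sqrt A$ and take $A$ disjoint families of $\lceil K^2/\delta\rceil$ rules each. The class holds the uniform writer on each family and their average $\pi^0$, so $D=A$. Let
$$\psi(y)=\begin{cases}e^{-y}&y\le\delta,\\ e^{-\delta}(1+\delta-y)_+&y>\delta.\end{cases}$$
Choose one family uniformly at random. A set with $Ky$ rules inside that family and $Kx$ outside it has gain $1-e^{-x}\psi(y)$. The function $\psi$ is nonnegative, nonincreasing, convex and 1-Lipschitz. So this gain is monotone and submodular, and $\kappa\le1/K$. The chosen family's writer draws $K$ distinct rules with probability at least $1-\delta$, and they gain at least $1-\delta$. Its value is at least $1-2\delta$.

Run the trainer on the reference gain $1-e^{-|S|/K}$. At most $1/\delta$ families supply more than $\delta K$ of its draws. The chosen family is among them with probability at most $1/(\delta A)=\delta$. Otherwise the two gains agree on every subset of the draws. With the same random choices, the real run is then identical and gains at most $1-1/e$. Averaging shows that some family gives the claimed bound. ∎

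## C PROOF FOR MATROIDS

**Two facts about thinning.** The multilinear extension of $\gamma$ has nonnegative first partial derivatives and nonpositive second ones. So $\Gamma(u,S)$ is nondecreasing and concave in $u$. Multilinearity also gives
$$u\,\partial_u\Gamma(u,S)=\sum_{s\in S}\big[\Gamma(u,S)-\Gamma(u,S\setminus\{s\})\big].\tag{15}$$

**Proof of Theorem 5.** Fix $m$, and write $S=S_{m-1}$ and $u=u_m$. Extend $S$ and $O$ to bases $\mathcal B$ and $\mathcal B'$. By Brualdi (1969), there is a bijection $f:\mathcal B'\to\mathcal B$ that fixes common elements and makes $(\mathcal B\setminus\{f(o)\})+o$ a base for every $o\in\mathcal B'$.

For $o\in O$, let $E_o=\{f(o)\}\cap S$. These sets are pairwise disjoint, $o\notin S\setminus E_o$, and $(S\setminus E_o)+o$ is an allowed move. Let $T$ retain each rule of $S$ independently with probability $u$. By submodularity and monotonicity,
$$\Gamma\big(u,(S\setminus E_o)+o\big)=\Gamma(u,S\setminus E_o)+u\,\mathbb E\gamma(o\mid T\setminus E_o)\ge\Gamma(u,S\setminus E_o)+u\,\mathbb E\gamma(o\mid T).$$
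Subtract $\Gamma(u,S)$, sum over $o\in O$ and use Equations 7 and 15. This gives
$$\sum_{o\in O}\Delta_m(o)\ge u\big(\gamma(O)-\Gamma(u,S)\big)-u\,\partial_u\Gamma(u,S).\tag{16}$$

Let $\Phi_m=\Gamma(u_m,S_m)$, so that $\Phi_0=0$, $\Phi_n=\gamma(S_n)$ and $\Phi_m=\Gamma(u,S)+\Delta_m(r_m)$. Since $u_{m-1}=u-u/n$, concavity gives
$$\Phi_m-\Phi_{m-1}\ge\Delta_m(r_m)+\frac un\,\partial_u\Gamma(u,S).\tag{17}$$
Combine Equations 16 and 17 with $\Gamma(u,S)\le\Phi_m$. We obtain
$$\Big(1+\frac{u_m}n\Big)\big(\gamma(O)-\Phi_m\big)\le\gamma(O)-\Phi_{m-1}+\frac1n\sum_{o\in O}\Delta_m(o)-\Delta_m(r_m).\tag{18}$$
Multiply by $w_m$ and sum over $m$. The sum telescopes because $w_m(1+u_m/n)=w_{m+1}$ and $w_{n+1}=1$. The result is Equation 5 with $\alpha_n=1-w_1$.

Equation 17 also gives $\sum_mc_m(r_m)\le\gamma(S_n)$, and submodularity gives $0\le c_m(r)\le\gamma(\{r\})$. The function $c_m$ again depends only on earlier draws. The proof of Theorem 3 uses nothing else, so it carries over.

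For the constant, $\ln(1+x)\ge x-x^2/2$ and $\sum_mu_m/n=1-(1-1/n)^n$ give $\ln(1/w_1)\ge1-1/e-1/(2n)$. The map $x\mapsto1-e^{-x}$ is 1-Lipschitz for $x\ge0$, so $\alpha_n\ge\alpha-1/(2n)$.

For optimality, take the construction of Theorem 4(a) with $K=n$ and allow at most one colored rule of each index. The writers $\pi^{z,I}$ still have value 1. The stationary writer has value at most $1-\mathbb E\beta^Z+n^2/M$, where $Z$ counts the distinct indices drawn. Here $\mathbb EZ=n(1-\beta^n)$. Jensen's inequality gives $\mathbb E\beta^Z\ge\beta^{n(1-\beta^n)}$, which tends to $e^{1/e-1}$. Taking $M=n^3$ finishes the proof. ∎

## D PROOF FOR THE TWO-STAGE PROBLEM

**The algorithms of Theorem 6.** Let $c_m^x$ be the credit of instance $x$, and choose $r_m$ to maximize $\sum_xc_m^x(r)$ over $\mathcal R$. Let $P^*$ be an optimal library with short lists $O_x\subseteq P^*$. Credits are nonnegative and $|P^*|\le n$, so
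$$\frac1n\sum_x\sum_{o\in O_x}c_m^x(o)\le\frac1n\sum_{o\in P^*}\sum_xc_m^x(o)\le\sum_xc_m^x(r_m).$$
Summing Equation 5 over the instances shows that $\{r_1,\dots,r_n\}$ has ratio $\rho_{n,K}$, or $\alpha_n$ for the swap credit. The ladder uses $K$ queries per position, rule and instance.

For matroids, solve the problem by enumeration if $n\le1/\varepsilon$. Otherwise $\alpha_n\ge\alpha-\varepsilon/2$, and it remains to estimate $\Gamma$. Discard rules that are not independent on their own, and let $b=\max_{x,r}\gamma_x(\{r\})$. The optimum is at least $b/|X|$, and every set we evaluate has gain at most $nb$. By Hoeffding's inequality, polynomially many samples estimate every needed value of $\Gamma$ within $\eta=\varepsilon b/(16n|X|)$, with high probability.

Each chosen move is then within $2\eta$ of the best move. This adds at most $4\eta$ to the right side of Equation 18. The chosen rule is within $4\eta$ of the best in average credit. The total loss is at most $8n\eta$, which is at most $\varepsilon/2$ times the optimum.

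**Label cover.** We use the following form of Feige's theorem (Feige, 1998; Dudycz et al., 2020; Barman et al., 2021). An input is a regular $h$-uniform hypergraph $(U,\mathcal E)$, a set of labels, and a map $f_{e,v}$ from labels to $[M]$ for each edge $e$ and vertex $v\in e$. A labeling $\ell$ gives $v$ the color $f_{e,v}(\ell(v))$ in $e$. For every $h\ge2$ and $\delta>0$, there is a constant $M$ for which it is NP-hard to distinguish two cases.

- Some labeling makes every edge monochromatic.
- Under every labeling, at most a $\delta$ fraction of edges have two vertices of equal color.

**The reduction.** Fix $K$, $h$ and $\zeta>0$, and put $\delta=\zeta^3/(Kh)^2$. A rule is a triple $(v,a,i)$ of a vertex, a label and an index $i\in[K]$. The library size is $n=K|U|$.

There is one instance for every edge $e$ and every map $\xi:[M]\times[K]\to e$. Its goals are those of the color instance. A rule $(v,a,i)$ with $v\in e$ has color $z=f_{e,v}(a)$. It is *active* if $\xi(z,i)=v$, and it then meets the same goals as $(z,i)$. All other rules meet none. A short list holds at most $K$ rules in part (a) and at most one rule of each index in part (b). The construction has polynomial size.

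**Completeness.** In the first case, take the rules $(v,\ell(v),i)$ for all $v$ and $i$. In each instance, the edge has one color $z$, and for each $i$ the library rule of index $i$ at vertex $\xi(z,i)$ is active. These $K$ rules form a feasible list of gain 1. So the optimum is 1.

**Soundness.** In the second case, fix a library $P$. Let $s_{e,i}$ count its rules of index $i$ at the vertices of $e$, and let $s_e=\sum_is_{e,i}$. By regularity, the average of $s_e$ is at most $Kh$. Call $e$ *matched* if two rules of $P$ at different vertices of $e$ have the same color.

Label each vertex independently with the label of a uniformly random rule of $P$ at that vertex, and arbitrarily if it has none. A matched edge with $s_e\le Kh/\zeta$ gets two equal colors with probability at least $(\zeta/Kh)^2$. Such edges therefore form at most a $\zeta$ fraction. By Markov's inequality, at most a $2\zeta$ fraction of all edges are matched.

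Fix an unmatched edge and draw $\xi$ uniformly. Each color occurs at no more than one vertex. The rules of $P$ represent at most $s_{e,i}$ pairs $(z,i)$ with index $i$, and these pairs are active independently with probability $1/h$. Two active pairs share a color with probability at most $s_eK/h^2$, which averages to at most $K^2/h$. When none do, any $j$ active pairs have gain $1-\beta^j$.

In part (a), the number of active pairs is stochastically at most $\mathrm{Bin}(s_e,1/h)$. Let $\phi$ be the function of Appendix A for pool size $Kh$, where $p=1/h$. It is nondecreasing and concave by Equation 8. Hence
$$H(P)\le2\zeta+\frac{K^2}h+\operatorname*{avg}_e\phi(s_e)\le2\zeta+\frac{K^2}h+\rho_{Kh,K}.$$
This is below $\rho_K+\varepsilon$ for large $h$ and small $\zeta$.

In part (b), when no two active pairs share a color, the best list has gain $1-\beta^Z$, where $Z$ counts the indices with an active pair. Independence gives
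$$\mathbb E\beta^Z\ge\prod_{i=1}^K\chi(s_{e,i}),\qquad\chi(s)=\beta+\frac1K\Big(1-\frac1h\Big)^s.$$
The function $\chi$ is decreasing and log-convex, and the average of $s_{e,i}$ over $e$ and $i$ is at most $h$. By Jensen's inequality, the average of the product over edges is at least $\chi(h)^K$. Hence
$$H(P)\le2\zeta+\frac{K^2}h+1-\chi(h)^K.$$
As $h\to\infty$, $\chi(h)^K$ tends to $(1-(1-1/e)/K)^K$, which tends to $e^{1/e-1}$ as $K\to\infty$. Choosing $K$ large, then $h$ large and then $\zeta$ small makes the bound less than $\alpha+\varepsilon$.

In both parts, an algorithm with the stated ratio would distinguish the two cases of label cover. This completes the proof of Theorem 6. ∎
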